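# Differentially Private Synthetic Tabular Streams That Are Never Rewritten

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private synthetic table can follow a growing dataset by receiving new records or by being rewritten. We ask how much accuracy is lost when rewriting is forbidden. For every set $Q$ of linear queries on a domain $\mathcal X$, we show that there is an $\varepsilon$-differentially private algorithm that only appends records and has error $\gamma_2(Q)/\varepsilon$, up to a factor polylogarithmic in $|\mathcal X|$, $|Q|$ and the stream length. For long streams this matches the best offline error, up to such factors, for each $Q$. The dependence on the domain cannot be removed. Under approximate differential privacy, there is a table with $O(\log n)$ attributes whose one-way marginals can be tracked over $n$ steps with error $O(\log^4 n)$ by rewriting, while the optimal append-only error is $\tilde\Theta(n^{1/3})$. The upper bounds are not computationally efficient.

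## 1 Introduction

Once synthetic records are published, they are copied into other databases and used to train models. If the next release replaces them, all this work must be redone. A curator would prefer to publish a log, in which new records arrive and old ones stay.

Kumar, Strohmer and Vershynin [1] compare one algorithm of each kind. Their baseline, StreamingMWEM, synthesizes each new batch and appends it. Their main algorithm refits the whole table at every step, and is more accurate in most of their experiments. This suggests a question:

> Does accuracy require rewriting, or can an append-only synthetic stream be as good as any other?

There is reason to expect a gap. Noisy marginals of a small batch need not be the marginals of any dataset. Fitting a dataset to them creates bias, and later batches may offer no chance to undo it. We show that this obstacle costs only polylogarithmic factors for every query set, provided that $\log|\mathcal X|$ counts as a logarithmic factor. On very large domains it costs a power of the stream length.

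## 2 Overview and Related Work

The tree counters of [2, 3] turn an offline mechanism into a streaming one with polylogarithmic loss; see also [4]. Refitting a dataset to their answers gives an accurate synthetic stream, but one that is rewritten. The algorithm of [5] also rewrites. Persistent synthetic individuals are studied in [6], in a different model where a fixed population acquires new attributes.

For large datasets, the offline error of a query set is governed by its factorization norm $\gamma_2(Q)$ [9, 10]. For fixed small $\varepsilon,\delta$ and datasets of up to $|\mathcal X|$ records, error $\gamma_2(Q)/\mathrm{polylog}(|\mathcal X||Q|)$ is necessary even if only numerical answers are required [11, 12].

The append-only bounds obtainable from earlier work are much weaker. Take $n$ records and suppress $\varepsilon$ and logarithms.

- The bound in [1] for $t$ batches is $n^{2/3}t^{1/3}$.
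- The optimal offline mechanisms of [7, 8], run on blocks of $B$ records, give $B+n/\sqrt B$. This is at best $n^{2/3}$.
- A factorization mechanism run on blocks gives $\sqrt{\gamma_2(Q)\,n}$.
- One monotone counter for each point of the domain gives $|\mathcal X|$, which is exponential in the number of attributes.

We know of no earlier append-only bound for two-way marginals that is polynomial in the number of attributes and polylogarithmic in $n$.

The closest geometric result is Rote's pursuit game [13]. A Euclidean pursuer who sees the target's position with bounded error can be left arbitrarily far behind. For polyhedral speed constraints the distance stays below a constant that depends on the polytope. We need a bound free of that constant, and we obtain it by adapting the privacy noise to the direction of pursuit.

Several of our tools are borrowed. Choosing a set that minimizes growth under addition is Petridis's idea [14]. Our potential is the log-Laplace transform behind the entropic barrier [15], and the Hilbert–Schmidt control of its Hessian is the strong self-concordance of [16]. We rely on estimates of Klartag [17] and Bizeul and Klartag [18]. The fixed-point forecast follows Kakade and Foster [19], and the use of posterior samples and mutual information is in the spirit of [20]. Obtaining pure privacy from sparse Laplace noise and a curvature bound is due to Zou [8].

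Our contributions are the following.

1. We give an append-only algorithm with pure differential privacy and error $\tilde O(\gamma_2(Q)/\varepsilon)$ for every $Q$ (Theorem 5.2). For all two-way marginals of $p$ attributes, the query set used in [1], the error is $\mathrm{poly}(p,\log|\mathcal X|,\log n)/\varepsilon$.
2. We prove an exponential separation between appending and rewriting under approximate differential privacy (Theorem 6.2).
3. We show that the exponent $1/3$ in this separation is optimal (Proposition 6.1).

## 3 Problem setup and useful tools

### 3.1 Streams, privacy and accuracy

Let $\mathcal X$ be a finite set of admissible rows. As in [1], a stream is a sequence of datasets $f_t:\mathcal X\to\mathbb N_0$ with $f_0=0$. Our input streams only receive insertions. Two streams are *neighbors* if one contains a single additional insertion.

A streaming algorithm computes a dataset $g_t$ on $\mathcal X$ from $f_1,\dots,f_t$. It is *append-only* if $g_t\ge g_{t-1}$ always. It is $(\varepsilon,\delta)$-differentially private if the output streams $g,\tilde g$ on any two neighbors satisfy $\mathbb P\{g\in E\}\le e^\varepsilon\,\mathbb P\{\tilde g\in E\}+\delta$ for all $E$. We omit $\delta$ when it is zero.

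A linear query is a function $q:\mathcal X\to\mathbb R$, extended by $q(f_t)=\sum_x f_t(x)q(x)$. An algorithm is $(\alpha,\beta)$-*accurate* for a finite set $Q$ if, on every input,
$$\mathbb P\Big\{\max_t\max_{q\in Q}|q(f_t)-q(g_t)|>\alpha\Big\}\le\beta .$$
Unlike the definition in [1], this covers all times simultaneously.

### 3.2 Factorization norm and normalization

The norm $\gamma_2(Q)$ is the minimum of $\max_q|v_q|\cdot\max_x|a(x)|$ over all Euclidean representations $q(x)=\langle v_q,a(x)\rangle$. If $Q$ consists of the cells of $\ell$ marginal tables, then $\gamma_2(Q)\le\sqrt\ell$.

A *unit stream* is a sequence $x_1,\dots,x_n$ in $\mathcal X_\bot=\mathcal X\cup\{\bot\}$, where $\bot$ means that nothing arrives. For our main upper bound it suffices to treat unit streams, with privacy under an arbitrary change of one $x_t$. Indeed, suppose that a stream has $T$ steps and at most $N$ records. Split each step into $\lceil N^2/\beta\rceil$ slots and send each record to an independent uniform slot of its step. Each slot keeps its first record in a fixed order on $\mathcal X$. An extra record changes at most one slot, and no record is lost with probability at least $1-\beta/2$.

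Except in Section 6 and Appendix B, we normalize as follows. Padding with $\bot$, we assume that $n=2^L$ exceeds $|\mathcal X|$, $|Q|$ and a large absolute constant. Rescaling, we assume that $a(x)$ and $v_q$ lie in the unit ball $\mathbb B$ of $\mathbb R^n$. Set $a(\bot)=0$ and
$$K=\operatorname{conv}\{a(x):x\in\mathcal X_\bot\},\qquad V=\operatorname{conv}\{\pm v_q:q\in Q\},\qquad h(v)=\max_{a\in K}\langle v,a\rangle .$$
The symbol $\lesssim$ hides absolute constants. Mutual information is denoted by $\mathrm{MI}$.

### 3.3 Log-concave measures

Let $X$ be a compactly supported log-concave random vector in $\mathbb R^n$ with mean zero and identity covariance.

**Fact 3.1** ([17, Theorem 1.2] and [18, (33)]). *There is $\kappa\lesssim\sqrt L$, depending only on $n$, such that $\|\mathbb E\langle X,\theta\rangle XX^{\mathsf T}\|_{HS}\le\kappa|\theta|$ for all $\theta$.*

**Fact 3.2** (from [18]). *There is $1\le\Lambda\lesssim L$, depending only on $n$, and a coupling of $X$ with a standard Gaussian vector $G$ such that $\mathbb E\big|\mathbb E[X\mid G]-G/\Lambda\big|\le n^{-9}$.*

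To obtain this form, take $s=c/L^2$ with $c$ small. Lemma 2.1 and Corollary 3.3 of [18] give a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable vector $M$ with two properties. In the convex order, $M$ lies between $\sqrt s\,G/2$ and $2\sqrt s\,G$. Also, $M=\mathbb E[X\mid\mathcal G]$ with probability at least $1-n^{-20}$.

Cauchy–Schwarz gives $\mathbb E|M-\mathbb E[X\mid\mathcal G]|\le3\sqrt n\,n^{-10}$. Strassen's theorem couples $G$ to $M$ so that $\mathbb E[M\mid G]=\sqrt s\,G/2$. Make $G$ independent of everything else given $M$, and put $\Lambda=2/\sqrt s$.

### 3.4 Gaussian noise with pure privacy

Part (a) of the next lemma is a variant of Zou's smoothing argument [8].

**Lemma 3.3.** *Let $Z\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $\mathcal C\subset\Sigma^{1/2}\mathbb B$ have at most $n^2$ elements. Put $Z^+=Z+\sum_{c\in\mathcal C}k_c\,c$, where the $k_c$ are independent integers with $\mathbb P\{k_c=j\}\propto n^{-8|j|}$.*

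*(a) All $k_c$ vanish with probability at least $1-n^{-5}$. The density $\phi$ of $Z^+$ satisfies $|\langle\nabla\ln\phi,c\rangle|\le6L$ everywhere, for every $c\in\mathcal C$.*

*(b) Let $Y$ be independent of $Z$. Suppose that $Y$ is a sum of at most $n$ elements of $\mathcal C$, of which all but a random number $N$ lie in a fixed subspace $W$. Then, for $\sigma\ge1$,*
$$\mathrm{MI}(Y;Y+\sigma Z)\le L\dim W+6L\,\mathbb EN/\sigma+2n^{-5}.$$

*Proof.* We may assume that $\Sigma$ is the identity.

(a) The first claim is a union bound. Shifting $k_c$ shows that $\phi(y\pm c)\le n^8\phi(y)$. Since $\ln\phi(y)+|y|^2/2$ is convex,
$$\pm\langle\nabla\ln\phi(y),c\rangle\le\ln\phi(y\pm c)-\ln\phi(y)+\tfrac12\le6L .$$

(b) Let $\Pi$ project onto $W$, and let $\psi$ be the density of $Z^++n\Pi G$ for an independent standard Gaussian $G$. The information is at most $\mathbb E\,\mathrm{KL}(N(Y/\sigma,\mathrm{Id})\,\|\,\psi)$.

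The density $\psi$ inherits the gradient bound in (a). Removing the $N$ exceptional summands therefore changes the divergence by at most $6LN/\sigma$, and leaves a mean $y\in W$ with $|y|\le n$. Moreover, $\psi$ is at least $1-n^{-5}$ times the density of $N(0,\mathrm{Id}+n^2\Pi)$. Finally,
$$\mathrm{KL}\big(N(y,\mathrm{Id})\,\|\,N(0,\mathrm{Id}+n^2\Pi)\big)\le\tfrac12\dim W\,\ln(1+n^2)+\frac{|y|^2}{2n^2}\le L\dim W.\qquad\square$$

## 4 Noise adapted to a direction

For each $v\in V$ we construct ellipsoids that will shape the noise. They are large enough to hide any record that nearly maximizes $\langle v,a(x)\rangle$. At the same time, the effect of the noise can be charged to a bounded convex function of $v$.

### 4.1 A convex body with no rapidly growing cap

**Lemma 4.1.** *Let $\rho=2\ln(8n)$. There is a convex body $S$ such that $|\langle v,\xi\rangle|\le\rho$ for all $v\in V$ and $\xi\in S$, and*
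$$\int_{S+K}e^{\langle\theta,\xi\rangle}d\xi\le9\,e^{h(\theta)}\int_Se^{\langle\theta,\xi\rangle}d\xi\qquad\text{for all }\theta\in\mathbb R^n.$$

*Proof.* Let $\gamma$ be the standard Gaussian density. Let $\Omega$ be the set of $\xi$ whose inner products with all $v_q$ and $a(x)$ have absolute value at most $\sqrt\rho$. By a union bound, $\Omega$ has Gaussian measure at least $1/2$.

Put $\Omega_s=\Omega\cap\{\gamma\ge s\}$. Then $\Omega_s+K/\sqrt\rho\subset\{\gamma\ge e^{-3/2}s\}$, so
$$\int_0^\infty\operatorname{vol}(\Omega_s+K/\sqrt\rho)\,ds\le e^{3/2}<9\int_0^\infty\operatorname{vol}(\Omega_s)\,ds .$$
Hence some $S_0=\sqrt\rho\,\Omega_s$ has $\operatorname{vol}(S_0+K)<9\operatorname{vol}(S_0)$.

Let $S$ minimize $\operatorname{vol}(S+K)-9\operatorname{vol}(S)$ over the compact convex subsets of $S_0$, including the empty set. A minimizer exists by the Blaschke selection theorem. It has positive volume because the minimum is negative.

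Compare $S$ with $S'=S\cap\{\langle\theta,\cdot\rangle\le s\}$. Since $S'+K\subset\{\langle\theta,\cdot\rangle\le s+h(\theta)\}$, minimality gives
$$\operatorname{vol}\big((S+K)\cap\{\langle\theta,\cdot\rangle>s+h(\theta)\}\big)\le9\operatorname{vol}\big(S\cap\{\langle\theta,\cdot\rangle>s\}\big).$$
Multiply by $e^s$ and integrate over $s\in\mathbb R$. $\square$

For a *scale* $\tau\in\{1/n,2/n,4/n,\dots,2\}$ and $v\in V$, let $p_{\tau,v}$ be the probability density on $S$ proportional to $e^{\langle v,\xi\rangle/\tau}$. Let $A_\tau(v)$ be its covariance, and set $\mathcal E_\tau(v)=A_\tau(v)^{1/2}\mathbb B$. Define
$$\Phi_\tau(v)=\tau\ln\frac1{\operatorname{vol}S}\int_Se^{\langle v,\xi\rangle/\tau}d\xi,\qquad D_\tau(v',v)=\Phi_\tau(v')-\Phi_\tau(v)-\langle\nabla\Phi_\tau(v),v'-v\rangle .$$
The function $\Phi_\tau$ is convex with Hessian $A_\tau/\tau$, and $|\Phi_\tau|\le\rho$ on $V$.

### 4.2 The ellipsoids hide near-maximizers

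**Lemma 4.2.** *If $a,a'\in K$ satisfy $\langle v,a\rangle,\langle v,a'\rangle\ge h(v)-\tau$, then $a-a'\in C_0\,\mathcal E_\tau(v)$, where $C_0=900$.*

*Proof.* Let $\xi\sim p_{\tau,v}$, and let $\pi$ be the density on $S+K$ proportional to $e^{\langle v,\cdot\rangle/\tau}$. By Lemma 4.1, the densities of $\xi+a$ and $\xi+a'$ are at most $9e\,\pi\le25\pi$.

Fix $\theta\ne0$. Let $s_p$ and $s_\pi$ be the standard deviations of $\langle\theta,\cdot\rangle$ under $p_{\tau,v}$ and $\pi$. By Cauchy–Schwarz, the means of $\langle\theta,\xi+a\rangle$ and $\langle\theta,\xi+a'\rangle$ are within $5s_\pi$ of the mean under $\pi$. Thus $|\langle\theta,a-a'\rangle|\le10s_\pi$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation. So the density of $\langle\theta,\xi\rangle$ is at most $25/s_\pi$, which forces $s_p\ge s_\pi/(25\sqrt{12})$. Hence $|\langle\theta,a-a'\rangle|\le900\,|A_\tau(v)^{1/2}\theta|$ for all $\theta$. $\square$

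### 4.3 The ellipsoids change in few directions

**Lemma 4.3.** *Let $v,v'\in V$ and $D=D_\tau(v',v)$.*

*(a) For $b\in\mathcal E_\tau(v)$ and $\Theta\ge\kappa$, we have $\langle v'-v,b\rangle\le8\Theta D+\tau/\Theta$.*

*(b) There is a subspace $W$ with $\mathcal E_\tau(v)\subset e^{1/L}\mathcal E_\tau(v')+W$ and $\tau\dim W\lesssim L^4D+n^{-2}$.*

*Proof.* Assume that $v'\ne v$. Put $\theta=(v'-v)/\tau$, $A(s)=A_\tau(v+s(v'-v))$ and $m(s)=|A(s)^{1/2}\theta|$. The derivative $A'(s)$ is the third central moment contracted with $\theta$. Taylor's formula and Fact 3.1 give
$$D/\tau=\int_0^1(1-s)\,m(s)^2\,ds,\qquad\|A^{-1/2}A'A^{-1/2}\|_{HS}\le\kappa m .$$

(a) The second relation implies $|(1/m)'|\le\kappa/2$. So $m(s)\ge m(0)/2$ for $s\le\min\{1/2,\,2/(\kappa m(0))\}$. The first relation then gives $D/\tau\ge\min\{m(0)^2/16,\ m(0)/(4\kappa)\}$. Therefore
$$\langle v'-v,b\rangle\le\tau m(0)\le4\sqrt{\tau D}+4\kappa D\le8\Theta D+\tau/\Theta .$$

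(b) Let $\lambda_i$ be the eigenvalues of $A(1)^{-1}A(0)$. The quantity $(\sum_i\ln^2\lambda_i)^{1/2}$ is the distance from $A(0)$ to $A(1)$ in the Riemannian metric $\|A^{-1/2}\,dA\,A^{-1/2}\|_{HS}$ [21, Chapter 6]. It is therefore at most $\kappa\int_0^1m$.

Use Cauchy–Schwarz on $[0,1-n^{-3}]$, and $m\le2\rho/\tau$ on the remainder. This gives
$$\int_0^1m\le\sqrt{3(\ln n)D/\tau}+2\rho n^{-3}/\tau,\qquad\text{so}\qquad\tau\sum_i\ln^2\lambda_i\lesssim L^2D+L^3n^{-5}.$$
In coordinates where $A(1)$ is the identity, let $W$ be spanned by the eigenvectors of $A(0)$ with $\lambda_i>e^{2/L}$. The inclusion holds, and $\dim W\le L^2\sum_i\ln^2\lambda_i$. $\square$

### 4.4 The potential pays for the noise

**Lemma 4.4.** *Fix $v\in V$ and let $Z\sim N(0,A_\tau(v))$. Let $U$ be a finitely valued random variable and $v'$ a random point of $V$, both depending on $Z$ arbitrarily. For $\Theta\ge1$,*
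$$\mathbb E\langle v'-v,\mathbb E[Z\mid U]\rangle\le\Lambda\Big(\Theta\,\mathbb ED_\tau(v',v)+\frac\tau\Theta\,\mathrm{MI}(U;Z)+2\rho\,\Theta n^{-9}\Big).$$

*Proof.* Write $A=A_\tau(v)$. Put $G=A^{-1/2}Z/\Theta+\sqrt{1-\Theta^{-2}}\,G'$, where $G'$ is an independent standard Gaussian. Let $\xi\sim p_{\tau,v}$, with mean $\bar\xi$. Couple $A^{-1/2}(\xi-\bar\xi)$ to $G$ by Fact 3.2, independently of everything else given $G$. Then
$$\mathbb E[\xi-\bar\xi\mid U]=\frac{\mathbb E[Z\mid U]}{\Lambda\Theta}+A^{1/2}r(U),\qquad\mathbb E|r(U)|\le n^{-9}.$$
Data processing and entropy decay along the Ornstein–Uhlenbeck semigroup (the Gaussian log-Sobolev inequality) give
$$\mathrm{MI}(U;\xi)\le\mathrm{MI}(U;G)\le\Theta^{-2}\,\mathrm{MI}(U;Z).$$
For each value of $v'$ we have $D_\tau(v',v)=\tau\ln\int e^{\langle v'-v,\,y-\bar\xi\rangle/\tau}p_{\tau,v}(y)\,dy$. The Donsker–Varadhan inequality thus gives, pointwise,
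$$\langle v'-v,\mathbb E[\xi-\bar\xi\mid U]\rangle\le D_\tau(v',v)+\tau\,\mathrm{KL}\big(\mathrm{law}(\xi\mid U)\,\|\,p_{\tau,v}\big).$$
Take expectations, use $|A^{1/2}(v'-v)|\le2\rho$, and multiply by $\Lambda\Theta$. $\square$

## 5 Proposed algorithm

### 5.1 Outline

The algorithm selects, fits and measures, as in [1]. What it selects is a mixture of signed queries: a forecast of where the synthetic stream will eventually fall short.

Choose $\eta\le n^{-5}$ so small that moving both arguments of any $D_\tau$ by at most $\eta$ within $V$ changes its value by at most $n^{-5}$. Let $\mathcal N\subset V$ be a finite set whose open $\eta$-balls cover $V$.

> **Algorithm 1.** For $t=1,\dots,n$:
>
> 1. **Select.** Publish a forecast $u_t\in\mathcal N$, using only what has been published so far.
> 2. **Fit.** Append the first $z_t\in\mathcal X_\bot$ that maximizes $\langle u_t,a(z_t)\rangle$.
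> 3. **Measure.** Read $x_t$. For each dyadic interval $I$ ending at $t$ and each scale $\tau\le1$, publish the measurement $O_{I,\tau}$ defined below.

Define the error vector and the *gap* of a record $x$ at time $t$ by
$$b_t(x)=a(x)-a(z_t),\qquad\Delta_t(x)=-\langle u_t,b_t(x)\rangle\in[0,2].$$
Let $\tau_t(x)$ be the smallest scale that is at least $\max\{\Delta_t(x),2/n\}$. A record with a large gap needs more disruptive noise. It also reduces the error in the forecast direction, and this gain will pay for its noise.

### 5.2 Measure

For a dyadic interval $I\subset\{1,\dots,n\}$, let $t_I$ be its last step and $I^+$ its parent. If $J$ is a left child, let $W'_{J,\tau}$ be the subspace of Lemma 4.3(b) for $(v,v')=(u_{t_J},u_{t_{J^+}})$. Let $W_{I,\tau}$ be the sum of these subspaces over the left children $J\subsetneq I$.

Climbing the tree from $t\in I$ to $I$ applies Lemma 4.3(b) at most $L$ times. Hence
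$$\mathcal E_\tau(u_t)\subset3\,\mathcal E_\tau(u_{t_I})+W_{I,\tau}\qquad(t\in I).$$
By this inclusion and Lemma 4.2, we can choose vectors $b^\tau_{I,t}(x)\in3C_0\,\mathcal E_\tau(u_{t_I})$ as follows.

- If $\tau<\tau_t(x)$, take $0$.
- If $\tau_t(x)\le\tau<2$, take a vector congruent to $b_t(x)$ modulo $W_{I,\tau}$.
- If $\tau=2$, take $b_t(x)$. Lemma 4.2 applies at $u_{t_I}$ because no gap exceeds $2$.

All choices are fixed functions of the forecasts published by time $t_I$. For $\tau\le1$ set
$$c^\tau_{I,t}(x)=b^{2\tau}_{I,t}(x)-b^\tau_{I,t}(x),\qquad Y_{I,\tau}=\sum_{t\in I}c^\tau_{I,t}(x_t).$$
The construction gives
$$\sum_{\tau\le1}Y_{I,\tau}=\sum_{t\in I}b_t(x_t),\qquad c^\tau_{I,t}(x)\in W_{I,\tau}+W_{I,2\tau}\ \text{ unless }\tau_t(x)=2\tau.\tag{1}$$

Let $Z^+$ be fresh noise from Lemma 3.3, with
$$\mathcal C=\{c^\tau_{I,t}(x):t\in I,\ x\in\mathcal X_\bot\},\qquad\Sigma=(6C_0)^2\big(A_\tau(u_{t_I})+A_{2\tau}(u_{t_I})\big).$$
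Put $\sigma=12L(L+1)^2/\varepsilon$. The measurement $O_{I,\tau}$ is $Y_{I,\tau}+\sigma Z^+$, rounded to the nearest point of a fixed finite set. Only finitely many pairs $(Y_{I,\tau},\Sigma)$ can occur. We choose the finite set so that, for all of them, the expected rounding error of $Y_{I,\tau}+\sigma Z$ is at most $\eta$.

### 5.3 Select

Consider the following *forecasting game*. Run Algorithm 1 with the Gaussian noise $Z$ in place of $Z^+$. An adversary sees everything that is published and secretly chooses $x_t$ after seeing $z_t$. At the end it names $v^*\in\{\pm v_q:q\in Q\}$ and receives
$$\Big\langle v^*,\sum_{t=1}^nb_t(x_t)\Big\rangle .$$
The forecaster chooses the $u_t$. Both players have finitely many pure strategies, so the minimax theorem applies. Our selection rule is an optimal mixed strategy of the forecaster.

**Theorem 5.1 (Privacy).** *Algorithm 1 is $\varepsilon$-differentially private under a change of one $x_t$.*

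*Proof.* Fix the forecaster's coins and a transcript. This fixes every function $c^\tau_{I,t}$ and every noise distribution. The probability of the transcript is a product with one factor per measurement. Changing $x_t$ affects at most $(L+1)^2$ factors. By Lemma 3.3(a), each changes by a ratio of at most $e^{12L/\sigma}$. $\square$

**Theorem 5.2 (Accuracy).** *Let $Q$ be any finite set of linear queries on a finite set $\mathcal X$, and let $\varepsilon,\beta\in(0,1]$. For streams with $T$ steps and at most $N$ records, there is an append-only $\varepsilon$-differentially private algorithm that is $(\alpha,\beta)$-accurate with*
$$\alpha=O\left(\frac{\gamma_2(Q)}{\varepsilon\beta}\,\log^{10}\frac{2TN|\mathcal X||Q|}{\beta}\right).$$

The proof is in Appendix A.

## 6 When rewriting is necessary

With $\delta>0$, marginals can be released with error independent of the domain size. We show that rewriting preserves this advantage and appending does not. All streams in this section are unit streams of length $n\ge2$.

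**Proposition 6.1.** *Let $Q$ consist of the cells of $\ell$ marginal tables on any finite $\mathcal X$, and let $\varepsilon,\delta\in(0,1]$. Put $\lambda=\varepsilon^{-1}\ell\log^2 n\,\log(n\ell/\delta)$. Under $(\varepsilon,\delta)$-differential privacy and with failure probability $1/n$, one can achieve error $O(\lambda)$ by rewriting, and error $O\big((n\lambda^2\log(n\ell))^{1/3}\big)$ by appending.*

*Proof.* Release each table on each dyadic interval with the thresholded Laplace histogram of [22], dividing the budget evenly. This standard construction estimates every $y_t=(q(f_t))_{q\in Q}$ with maximum error $O(\lambda)$, with probability at least $1-1/n$. It reports zero on empty cells. Both algorithms post-process these estimates. The first outputs a dataset closest to them.

For the second, let $s=2+\ln(n\ell)$. Estimation errors have at most $n\ell$ nonzero entries, so their $\ell_s$ norm is at most $C\lambda$. The function $\Psi=\frac12\|\cdot\|_s^2$ has an $s$-Lipschitz gradient from $\ell_s$ to its dual.

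Work in blocks of $B$ steps. Let $E$ be the true minus the synthetic answers at the start of a block, and let $\hat E$ be its estimate. At the end of the block, consider the datasets of at most $B$ rows whose answers are within $2C\lambda$ in $\ell_s$ of the estimated increment. The true block is one of them. Append one whose answers maximize the inner product with $\nabla\Psi(\hat E)$.

The change $d$ in $E$ satisfies $\|d\|_s\le4C\lambda$ and $\langle\nabla\Psi(\hat E),d\rangle\le0$. Hence $\Psi(E+d)-\Psi(E)\lesssim s\lambda^2$. The error is always $O(\lambda\sqrt{sn/B}+B)$. Take $B=\lceil(sn\lambda^2)^{1/3}\rceil$. $\square$

**Theorem 6.2 (Lower bound).** *For every sufficiently large power $n$ of $8$, there is a set $\mathcal X$ of admissible rows, with $O(\log n)$ attributes and $\log|\mathcal X|=O(n^{1/3}\log^2n)$, for which the following holds. If an append-only $(1,1/n)$-differentially private algorithm is $(\alpha,0.01)$-accurate for the one-way marginals, then*
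$$\alpha=\Omega(n^{1/3}/\log n).$$

The proof is in Appendix B. Here $\mathcal X$ is a proper subset of the product of the attribute ranges, so synthetic rows must obey the same integrity constraints as real ones.

For $\varepsilon=1$ and $\delta=n^{-c}$ with fixed $c\ge1$, Proposition 6.1 gives error $O(\log^4n)$ on this table by rewriting. It also shows that the lower bound is tight up to logarithms. Since $\gamma_2(Q)=O(\sqrt{\log n})$ here, a power of $\log|\mathcal X|$ is unavoidable in Theorem 5.2 even under approximate privacy.

## 7 Conclusion

For long streams, forbidding revisions costs at most a factor polylogarithmic in the stream length, the domain size and the number of queries. On very large domains, approximate privacy makes rewriting exponentially more accurate than appending.

Theorem 5.2 is an existence result. Its selection rule solves a very large game, and we have not optimized the exponent $10$ or the factor $1/\beta$. It gives no bound for the main algorithm of [1]. Under cryptographic assumptions, running time polynomial in the number of attributes is impossible even offline [23]. Whether the same accuracy is attainable in time polynomial in $n$, $|\mathcal X|$ and $|Q|$ remains open.

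## Appendix A. Accuracy of the proposed algorithm

*Proof of Theorem 5.2.* We first show that the forecasting game has value $O(L^{10}/\varepsilon)$. By the minimax theorem, it suffices to answer each fixed mixed strategy of the adversary.

*Forecasts.* Let $\mathcal F_t$ be the public history just before $u_t$ is published, and let $\mathcal F_{n+1}$ be the full transcript. Put $v_t=\mathbb E[v^*\mid\mathcal F_t]$ and $v_{n+2}=v^*$. We construct, by backward induction, a rule with
$$|u_t-v_t|\le\eta\qquad(t\le n).$$

Fix a history before step $t$. The conditional law of the adversary's pure strategy does not depend on the forecasting rule, because the forecaster's probabilities cancel in Bayes' formula. Thus $\mu(u)=\mathbb E[v^*\mid\mathcal F_t,u_t=u]\in V$ is determined by the rule at later steps.

Take a continuous partition of unity $(\pi_u)_{u\in\mathcal N}$ on $V$, with $\pi_u$ vanishing outside the $\eta$-ball around $u$. By Brouwer's theorem, the map $v\mapsto\sum_u\pi_u(v)\mu(u)$ has a fixed point $v$. Publish $u$ with probability $\pi_u(v)$. Then $v_t=v$, as required.

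*Potential.* The sequence $(v_t)$ is a martingale in $V$. So $\mathbb E\Phi_\tau(v_t)$ is nondecreasing and grows by at most $2\rho$ in total. For $s\le t$,
$$\mathbb ED_\tau(v_t,v_s)=\mathbb E\Phi_\tau(v_t)-\mathbb E\Phi_\tau(v_s).$$
Replacing either or both arguments by the corresponding forecasts changes the left side by at most $n^{-5}$.

Let $\mathcal L$ consist of the root and all left children. Put $t'_I=t_{I^+}+1$ for a left child and $t'_I=n+2$ for the root. Define
$$\Gamma_{I,\tau}=\mathbb E\Phi_\tau(v_{t'_I})-\mathbb E\Phi_\tau(v_{t_I}).$$
For $I\in\mathcal L$ of a given length, the intervals $[t_I,t'_I]$ have disjoint interiors. There are $O(L)$ lengths and $O(L)$ scales, so
$$\sum_{I\in\mathcal L}\sum_\tau\Gamma_{I,\tau}\lesssim L^3.\tag{2}$$
Each interval has at most $L$ strict ancestors. Lemma 4.3(b) and (2) therefore give
$$\sum_{I\in\mathcal L}\sum_\tau\tau\,\mathbb E\dim W_{I,\tau}\lesssim L\cdot L^4\cdot L^3=L^8.\tag{3}$$

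*Decomposition.* Write $b_t,\Delta_t,\tau_t$ for the values at $x_t$, and put $M=\sum_t\mathbb E\tau_t$. Climbing the tree from $t$ gives
$$v^*-v_{t+1}=\sum_{I\in\mathcal L,\ I\ni t}(v_{t'_I}-v_{t_I+1}).$$
By (1), the expected payoff equals
$$-\sum_t\mathbb E\Delta_t+\sum_t\mathbb E\langle v_{t+1}-u_t,b_t\rangle+\sum_{I\in\mathcal L}\sum_{\tau\le1}\mathbb E\langle v_{t'_I}-v_{t_I+1},Y_{I,\tau}\rangle.\tag{4}$$
Since $\tau_t\le2\Delta_t+2/n$, the first term is at most $1-M/2$.

*Selection error.* Let $\Theta\ge\max\{1,\kappa\}$, to be fixed below. By Lemma 4.2, $b_t\in C_0\,\mathcal E_{\tau_t}(u_t)$. Apply Lemma 4.3(a) and bound $D_{\tau_t}$ by $\sum_\tau D_\tau$. The second term of (4) is then
$$\lesssim\Theta L^2+M/\Theta.\tag{5}$$

*Measurement error.* Fix $I\in\mathcal L$ and $\tau\le1$. Write $Y=Y_{I,\tau}$, $O=O_{I,\tau}$ and $u=u_{t_I}$. Condition on the public history $\mathcal H$ up to and including $u$. The noise is $Z=6C_0(Z_1+Z_2)$, where $Z_1\sim N(0,A_\tau(u))$, $Z_2\sim N(0,A_{2\tau}(u))$ and $Y$ are independent.

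Draw $(\tilde Y,\tilde Z_1,\tilde Z_2)$ from the conditional law of $(Y,Z_1,Z_2)$ given $(\mathcal H,O)$, independently of everything else. Both $\mathcal H$ and $O$ are part of $\mathcal F_{t_I+1}$, so $\mathbb E\langle v_{t'_I}-v_{t_I+1},\tilde Y\rangle=0$. The $(I,\tau)$ term of (4) thus equals
$$\mathbb E\langle v_{t'_I}-u,\,Y-\tilde Y\rangle+\mathbb E\langle v_{t_I+1}-u,\,\tilde Y-Y\rangle.\tag{6}$$

Let $U=(Y,\tilde Y)$. The original and the copy round to the same $O$. Conditioning on $U$ gives
$$Y-\tilde Y=6C_0\,\sigma\,\mathbb E[\tilde Z_1+\tilde Z_2-Z_1-Z_2\mid U]+r,\qquad\mathbb E|r|\le2\eta .$$
The noise $Z_i$ is independent of $Y$, and $\tilde Y$ depends on $(Y,Z_i)$ only through $O$. Therefore
$$\mathrm{MI}(U;Z_i)=\mathrm{MI}(\tilde Y;Z_i\mid Y)\le\mathrm{MI}(\tilde Y;O)=\mathrm{MI}(Y;O).$$
By symmetry, the same bound holds for $\tilde Z_i$.

Let $N_{I,\tau}$ count the $t\in I$ with $\tau_t=2\tau$. By (1) and Lemma 3.3(b),
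$$\mathrm{MI}(Y;O)\le H_{I,\tau}:=L(\dim W_{I,\tau}+\dim W_{I,2\tau})+6L\,\mathbb E[N_{I,\tau}\mid\mathcal H]/\sigma+2n^{-5}.$$

Substitute the formula for $Y-\tilde Y$ into (6). Apply Lemma 4.4 to each of the eight Gaussian terms, changing the sign of the Gaussian where needed. After averaging over $\mathcal H$, the expression (6) is
$$\lesssim\sigma L\Big(\Theta\,(\Gamma_{I,\tau}+\Gamma_{I,2\tau}+n^{-5})+\frac\tau\Theta\,\mathbb EH_{I,\tau}\Big).$$
Each step lies in $L+1$ dyadic intervals, so $\sum_{I,\tau}\tau\,\mathbb EN_{I,\tau}\lesssim LM$. Together with (2) and (3), this shows that the third term of (4) is
$$\lesssim\sigma\Theta L^4+\sigma L^{10}/\Theta+L^3M/\Theta.\tag{7}$$

*Overall.* Take $\Theta=CL^3$ with $C$ a large constant. The multiples of $M$ in (5) and (7) then total at most $M/2$, and the first term of (4) cancels them. The value of the game is $O(\sigma L^7)=O(L^{10}/\varepsilon)$.

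Now restore the noise $Z^+$. By Lemma 3.3(a), the two executions can be coupled to agree except with probability $2n(L+1)n^{-5}$. Payoffs lie in $[-2n,2n]$, so the same bound holds for Algorithm 1 against every adversary.

Fix an input stream and $\alpha>0$. Consider the adversary that plays this stream until the error first exceeds $\alpha$. From then on it plays $x_t=z_t$, which freezes the error. At the end it names a signed query with the largest error. Its payoff is nonnegative, and exceeds $\alpha$ whenever the error on the fixed stream ever does. Hence
$$\mathbb P\Big\{\max_t\max_{q\in Q}|q(f_t)-q(g_t)|>\alpha\Big\}\lesssim\frac{L^{10}}{\varepsilon\alpha}.$$
Undoing the rescaling, the padding and the reduction of Section 3.2 proves the theorem. $\square$

## Appendix B. Proof of the lower bound

*Proof of Theorem 6.2.* Write $n=m^3$ and $R=m^2=2^k$. The stream will have $R$ rounds of $m$ rows, and each row will carry one fresh secret sign. Privacy forces many synthetic rows to carry the wrong sign. The integrity constraints prevent later rows from making up the loss.

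*The table.* For $0\le r<R$ and $0\le j\le k$, put $r_j=2^j\lfloor r/2^j\rfloor$. Thus $r_0=r$ and $r_k=0$. A row with round number $r$ has $2k+2$ attributes:

- for each $0\le j<k$, a *checkpoint* $(r_j,w^j,\nu^j)$, where $w^j\in\{-R,\dots,R\}^m$ and $\nu^j\in\{1,\dots,n^2\}$;
- a pair $(i,s)\in\{1,\dots,m\}\times\{\pm1\}$;
- the $k+1$ binary digits of $y=r+s\,w^0(i)$.

The row is admissible if $\|w^j-w^{j+1}\|_\infty\le r_j-r_{j+1}$ for all $j<k$, where $w^k=0$. In that case $|w^0(i)|\le r$, so $0\le y<2R$. Also, $\log|\mathcal X|=O(m\log^2m)$.

*The stream.* For $0\le t<R$, draw $\omega_t\in\{\pm1\}^m$ and $\nu_t\in\{1,\dots,n^2\}$ uniformly and independently. Put $w_t=\sum_{r<t}\omega_r$ for $t\le R$, and call the checkpoints $(t,w_t,\nu_t)$ *true*. The $i$-th row of round $t$ has round number $t$, the true checkpoints at the times $t_j$, and the pair $(i,\omega_t(i))$. It is admissible.

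Suppose that an algorithm is private and $(\alpha,0.01)$-accurate. We may assume that $\alpha\le m/4$. Let $N_t$ be the number of synthetic rows after round $t$. Accuracy on one binary attribute implies
$$|N_t-m(t+1)|\le2\alpha.\tag{8}$$
We post-process the output round by round so that (8) always holds. At the first round that would violate it, discard that round's new rows, and from then on use $m$ copies of a fixed row per round. Accurate executions are unchanged. Every round now has at most $2m$ synthetic rows.

*Wrong signs.* Call a synthetic row of round $t$ *wrong* if its pair has $s\ne\omega_t(i)$. Let $B$ be the number of wrong rows, and let $n_{t,i,s}$ count the synthetic rows of round $t$ with pair $(i,s)$.

Flipping $\omega_t(i)$ replaces just one input row up to the end of round $t$. Two applications of privacy, with $\delta=1/n$, give
$$\mathbb E[n_{t,i,s}\mid\omega_t(i)=s]\le e^2\,\mathbb E[n_{t,i,s}\mid\omega_t(i)=-s]+8m/n .$$
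Summing yields $\mathbb E(N_{R-1}-B)\le e^2\,\mathbb EB+8m$. For large $m$ we get $\mathbb EB\ge n/9$. Since $B\le1.01n$,
$$\mathbb P\{B\ge n/20\}\ge0.06.\tag{9}$$

*A score built from marginals.* For a row $x$ with round number $r$, define
$$\phi(x)=2\sum_{j<k}(r_j-r_{j+1})\,\mathbf 1\{\text{checkpoint $j$ is true}\}+s\,w_R(i)-y .$$
This is a linear combination of one-way marginal queries. Checkpoint $j$ contributes $R/2^{j+1}$ queries with coefficient $2^{j+1}$. The pair contributes coefficients of total absolute value $2\|w_R\|_1$, and the digits contribute less than $2R$.

We have $\mathbb E\|w_R\|_1\le m\sqrt R=R$, so $\|w_R\|_1\le100R$ with probability at least $0.99$. On this event, an accurate execution satisfies
$$\phi(f_n)-\phi(g_n)\le(k+202)R\alpha.\tag{10}$$

*No row can compensate.* For a real or synthetic row that appears in round $t$, write
$$\phi(x)=\psi_t(x)+s\,\omega_t(i)+s\sum_{t'>t}\omega_{t'}(i),$$
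where
$$\psi_t(x)=2\sum_{j<k}(r_j-r_{j+1})\,\mathbf 1\{\text{checkpoint $j$ is true}\}-r+s\,\big(w_t(i)-w^0(i)\big).$$
Real rows have $\psi_t=t$.

Synthetic rows of round $t$ are independent of $\nu_{t'}$ for $t'>t$. With probability at least $1-2nk/n^2\ge0.99$, no synthetic row contains a true checkpoint from a round later than the one in which it appears.

On that event, consider a synthetic row of round $t$. Let $c\le t$ be the time of its latest true checkpoint, or $0$ if it has none. The first term of $\psi_t$ is at most $2c$. Admissibility gives $|w^0(i)-w_c(i)|\le r-c$, and $|w_t(i)-w_c(i)|\le t-c$. Therefore
$$\psi_t(x)\le2c-r+(r-c)+(t-c)=t .$$

*Finally.* Let $d_t(i)$ be the sum of the signs $s$ over the real rows with index $i$ in rounds up to $t$, minus the same sum over the synthetic rows. With $N_{-1}=0$, we obtain
$$\phi(f_n)-\phi(g_n)\ge2B+\sum_{t<R}(t+1)(m-N_t+N_{t-1})+\sum_{0<t<R}\langle\omega_t,d_{t-1}\rangle .$$
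By summation by parts and (8), the first sum is at least $-4R\alpha$.

In an accurate execution, $\|d_t\|_\infty\le2\alpha$ for all $t$. The second sum then equals
$$\sum_{0<t<R}\langle\omega_t,d_{t-1}\rangle\,\mathbf 1\{\|d_{t-1}\|_\infty\le2\alpha\}.$$
This is a sum of martingale differences with variance at most $4\alpha^2n$. By Chebyshev's inequality, it is at least $-20\alpha\sqrt n\ge-20R\alpha$ with probability at least $0.99$.

We have excluded four events, including inaccuracy, each of probability at most $0.01$. By (9), some execution avoids all four and has $B\ge n/20$. For that execution, (10) gives
$$\frac{Rm}{10}-24R\alpha\le(k+202)R\alpha .$$
Hence $\alpha\ge m/\big(10(k+226)\big)=\Omega(n^{1/3}/\log n)$. $\square$
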